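# Optimizing the transfer function can restore criticality at every finite observation time in large fully connected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network near its critical point amplifies weak inputs but fluctuates slowly. For rectified linear neurons, Azizpour et al. found that a finite observation time therefore makes a subcritical coupling optimal. Here, we determine how far their number of discriminable inputs can be raised by changing the transfer function. We consider fully connected networks of $N\to\infty$ binary neurons started from silence. A fraction $\mu$ receives input, and the total activity is averaged over $T$ steps and read with noise $s/\sqrt N$. We compute the number of discriminable inputs to leading order for every $T$ and every fixed nondecreasing transfer function, and prove that a best transfer function exists. Its coupling at rest is either zero or exactly critical, never in between. If $\mu\le\min\{1,s^2\}/5$, which includes the values used by Azizpour et al., it is critical for every finite $T$, and the response to weak input has exponent $2/3$. The loss caused by finite observation decays as $1/T$ for the best transfer function, compared with $T^{-1/3}$ for the best linear one.

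## Introduction

A circuit that reports the strength of a stimulus has to do so before a deadline. Recurrent excitation helps by lifting weak signals above the noise of the readout. It also creates slow fluctuations, which a short observation cannot average out. How much recurrence is best is therefore a quantitative question.

For mean responses, the classical answer is the critical point. There the dynamic range of an excitable network is largest, and the response to a weak input $h$ grows as $h^{1/2}$ [1]. Azizpour, Priesemann, Zierenberg and Levina [2] replaced mean responses by the distributions seen in a finite time $T$, and counted how many inputs can be told apart. For rectified linear neurons, this number peaks at a subcritical coupling $0<\lambda<1$ and collapses as $\lambda\to1$. Their later study with a leaky readout [3] reaches the same conclusion. Both works treat $T\to0$ and $T\to\infty$ analytically, and the times in between by simulation.

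A linear transfer function, however, sets the amplification at all levels of activity with a single number. Optimizing an entire nonlinearity is a standard idea for feedforward codes [4, 5]. With feedback, the closest work we know is that of Tkačik, Walczak and Bialek [6]. They maximized a small-noise capacity of a self-regulating gene, analogous to our Eq. (4) with $T=1$, over a parametric family. Their optima are monostable, and in one limit very close to a critical point. Activity-dependent weights have also been used to reshape mean responses [7], and related trade-offs near criticality appear in [8, 9].

In this work, we maximize the measure of Ref. [2] over all nondecreasing transfer functions in large fully connected networks. This gives a ceiling that none of these networks can exceed, together with a network that attains it. For the input fraction and readout noise of Ref. [2], that network is critical at every finite observation time.

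Let $X_t$ be the fraction of active neurons among $N$. In the next step, each neuron is activated recurrently with probability $f(X_t)$, where $f:[0,1]\to[0,1]$ is nondecreasing and independent of $N$. Each neuron in a fixed set of size $\mu N$, with $0<\mu<1$, is also activated externally with probability $p=1-e^{-h}$. All activations are independent. The choice $f(a)=\min\{\lambda a,1\}$ is the model of Ref. [2] with full connectivity. In general, when $f(0)=0$, we call $\lambda=f'(0)$ the coupling at rest. Its critical value is $1$.

The network starts silent and runs for $N$ steps before it is observed. The output is

$$\hat o=\frac1T\sum_{t=N+1}^{N+T}X_t+\sigma\eta,\qquad \sigma=\frac{s}{\sqrt N},\qquad \eta\sim\mathcal N(0,1),$$

with $s>0$. The simulations of Ref. [2] use $N=10^4$, $\sigma=0.01$ and $\mu=0.2$, so that $s=1$.

We use the measures of Ref. [2]. Fix $0<\varepsilon<1/2$. Two inputs are *discriminable* if

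$$\mathcal E(h,h')=\tfrac12\int\min\{P(\hat o|h),P(\hat o|h')\}\,d\hat o\le\varepsilon .$$

The number $n_d$ is the largest number of inputs that are discriminable from each other and from $h=0$ and $h=\infty$. The dynamic range is $\Delta=10\log_{10}(h^{\rm right}/h^{\rm left})$. Here $h^{\rm left}$ is the smallest input discriminable from $0$, and $h^{\rm right}$ is the largest discriminable from $\infty$.

As a first step, we describe a network by its distance to criticality at each level of activity. We measure the input by the *drive* $w=-\ln(1-\mu p)$, which runs from $0$ to $U=-\ln(1-\mu)$. Let $u(a)$ be the drive needed to reach mean activity $a$ from silence, capped at $U$ (see Methods). The *profile* $\delta(a)=(1-a)u'(a)$ takes values in $[0,1]$. Where it is positive, a small perturbation of the activity shrinks by the factor $r=1-\delta$ per step. Since the drive is limited,

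$$\int_0^1\frac{\delta(a)}{1-a}\,da\le U. \tag{1}$$

Conversely, every measurable $\delta:[0,1]\to[0,1]$ that obeys this sum rule is realized by

$$f(a)=1-(1-a)e^{u(a)},\qquad u(a)=\int_0^a\frac{\delta(x)}{1-x}\,dx. \tag{2}$$

A network thus has a fixed budget of stability, and its transfer function decides where to spend it.

To see what this budget buys, put $\kappa=(1-\mu)/\mu$ and

$$D(a,u)=a(1-a)-\kappa(1-a)^2(e^u-1)^2,\qquad \Phi(r)=\frac{\sum_{j,k=1}^Tr^{|j-k|}}{T^2(1-r^2)}. \tag{3}$$

Here $D$ is the spiking noise of one step, and $\Phi$ describes how this noise accumulates in the time average. Define

$$L[f]=\int_0^1G\,da,\qquad G=\big[s^2+D(a,u)\,\Phi(1-\delta)\big]^{-1/2}, \tag{4}$$

with $G=0$ where $\delta=0$. Let $z$ solve $\mathbb P(\eta>z)=\varepsilon$.

**Theorem 1.** *Fix $T,\mu,s,\varepsilon$ and a nondecreasing $f$. As $N\to\infty$,*

$$\frac{n_d}{\sqrt N}\to\frac{L[f]}{2z}.$$

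*The left and right greedy counts used in Ref. [2] have the same limit.*

Counting distinguishable distributions by a length of this kind is a classical idea [10]. Theorem 1 shows that it is exact here even if $f$ has jumps, several stable states or lines of fixed points. For linear $f$, Eq. (4) gives $L\to0$ as $\lambda\to1$. This confirms the subcritical optimum of Ref. [2] within the linear family.

Let us now free the transfer function, and write $L^*=\sup_fL[f]$.

**Theorem 2.** *Fix $T\ge1$, $0<\mu<1$ and $s>0$.*

*(a) The supremum $L^*$ is attained. As $a\to0$, every maximizer satisfies either $f(a)=o(a)$ or*

$$f(a)=a-c\,a^{3/2}+o(a^{3/2})\quad\text{for some }c>0. \tag{5}$$

*In particular, its coupling at rest is $0$ or $1$.*

*(b) If $\mu\le\frac15\min\{1,s^2\}$, every maximizer satisfies (5), whatever the value of $T$.*

*(c) For each $\mu$, if $1/T$ and $s^2T$ are both small enough, every maximizer has coupling $0$ at rest.*

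By Eq. (2), a critical maximizer responds to weak input with $a\sim(\mu h/c)^{2/3}$. The exponent has a simple origin. At low activity and small $\delta$, fluctuations reduce $G$ by about $a/(4s^3\delta)$, while the sum rule puts a price $\nu\delta$ on stability. The total cost is smallest for $\delta\propto\sqrt a$, which gives $u\propto a^{3/2}$. A nearly silent network has almost no spiking noise to suppress, so stability is better spent elsewhere.

The price need not be positive, because a larger drive also saturates the input neurons and lowers $D$. Parts (b) and (c) determine its sign in two regimes.

Finally, we compare $L^*$ with $L^{\rm lin}$, the best value among rectified linear transfer functions. Both are below $1/s$, the limit set by readout noise alone.

**Theorem 3.** *(a) For fixed $\mu,s$ and $T\to\infty$,*

$$1-sL^*=\Theta(T^{-1}),\qquad 1-sL^{\rm lin}=\Theta(T^{-1/3}).$$

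*(b) For fixed $T,s$ and $\mu\to0$,*

$$L^*\sim\sqrt{\mu\ln(1/\mu)},\qquad L^{\rm lin}\sim\sqrt{8\mu}.$$

*(c) For fixed $T,\mu,s,\varepsilon$ and $N\to\infty$, a maximizer satisfying (5) has $\Delta\ge7.5\log_{10}N-O(1)$. A linear network with fixed $\lambda<1$ has $\Delta\le(5+o(1))\log_{10}N$.*

To come within a fraction $\alpha$ of the readout limit, the best linear network thus needs an observation time of order $\alpha^{-3}$. The best transfer function needs order $\alpha^{-1}$.

## Discussion

To summarize, a coupling at rest strictly between zero and one is never optimal in these networks once the transfer function may vary. Under the condition of Theorem 2(b), the best network is critical at rest and stable under drive. Its relaxation time $1/\delta$ scales as $h^{-1/3}$ for weak input. The safety margin identified in Refs. [2, 3] is still present, but it vanishes together with the activity.

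Our results have several limits. We take $N\to\infty$ first, with $f$ fixed, so we do not cover transfer functions or couplings tuned with $N$. We do not treat the sparse graphs simulated in Refs. [2, 3], subsampled outputs, or nonmonotone feedback. We observe the state reached from silence in $N$ steps, which may be only metastable: for the functions (2), full activity is absorbing. Exact criticality is a property of the maximizer, and changing $f$ on a very short interval near zero can alter $\lambda$ at a very small cost in $L$. We also have not located the exact boundary between the two cases of Theorem 2(a).

The shape of the averaging window is less important. Theorem 1 and Theorem 2(a,b) also hold for a leaky integration of the total activity (see Supplementary Information).

To conclude, a finite observation time does not by itself argue against criticality. In this model it can select a critical network, with a response exponent different from the usual $1/2$.

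## References

1. O. Kinouchi and M. Copelli, Optimal dynamical range of excitable networks at criticality, Nat. Phys. **2**, 348 (2006).
2. S. Azizpour, V. Priesemann, J. Zierenberg and A. Levina, Available observation time regulates optimal balance between sensitivity and confidence, arXiv:2307.07794 (2023).
3. S. Azizpour, V. Priesemann, J. Zierenberg and A. Levina, Finite integration time can shift optimal sensitivity away from criticality, arXiv:2602.09491 (2026).
4. S. Laughlin, A simple coding procedure enhances a neuron's information capacity, Z. Naturforsch. C **36**, 910 (1981).
5. M. D. McDonnell and N. G. Stocks, Maximally informative stimuli and tuning curves for sigmoidal rate-coding neurons and populations, Phys. Rev. Lett. **101**, 058103 (2008).
6. G. Tkačik, A. M. Walczak and W. Bialek, Optimizing information flow in small genetic networks. III. A self-interacting gene, Phys. Rev. E **85**, 041903 (2012).
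7. J. Zierenberg, J. Wilting, V. Priesemann and A. Levina, Tailored ensembles of neural networks optimize sensitivity to stimulus statistics, Phys. Rev. Res. **2**, 013115 (2020).
8. M. Vennettilli, A. Erez and A. Mugler, Multicellular sensing at a feedback-induced critical point, arXiv:2005.07010 (2020).
9. M. Meijers, S. Ito and P. R. ten Wolde, Behavior of information flow near criticality, Phys. Rev. E **103**, L010102 (2021).
10. W. K. Wootters, Statistical distance and Hilbert space, Phys. Rev. D **23**, 357 (1981).
11. F. M. Buckley and P. K. Pollett, Limit theorems for discrete-time metapopulation models, Probab. Surv. **7**, 53 (2010).
12. L. C. Young, *Lectures on the Calculus of Variations and Optimal Control Theory* (Saunders, 1969).

## Methods

***Mean-field description:*** We ignore the rounding of $\mu N$, which changes the drive by $O(1/N)$. The conditional mean of $X_{t+1}$ is $F_w(X_t)$, where

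$$F_w(x)=1-e^{-w}(1-f(x))=1-(1-x)e^{u_f(x)-w},\qquad u_f(x)=\ln\frac{1-f(x)}{1-x}\quad(x<1).$$

We define $u(a)$ as $\sup_{x\le a}u_f(x)$, clipped to $[0,U]$, and $u(1)$ as its limit. Since $f$ is nondecreasing, $u(0)=0$ and

$$0\le u(x')-u(x)\le\ln\frac{1-x}{1-x'}\qquad(x<x'<1).$$

Thus $u$ is locally Lipschitz, $\delta\in[0,1]$ almost everywhere, and (1) holds. Conversely, the function (2) has $f'=re^u\ge0$ and $u_f=u$.

Let $\mathcal A$ be the set of $a\in(0,1)$ at which $f$ and $u$ are differentiable and $u'(a)>0$. At such a point, $u_f$ touches $u$ from below. For $w=u(a)$, the point $a$ is therefore the smallest fixed point of $F_w$, and $F_w'(a)=r<1$. The map $u$ is injective on $\mathcal A$. Monotone functions are differentiable almost everywhere, so $u(\mathcal A)$ has measure $\int_{\mathcal A}u'=u(1)$.

At this fixed point, input neurons fire with probability $q=f+p(1-f)$. Hence $N$ times the one-step variance is

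$$\mu q(1-q)+(1-\mu)f(1-f)=a(1-a)-\kappa(a-f)^2=D.$$

Call $(a,u)$ *reachable* if $0\le u\le\min\{U,-\ln(1-a)\}$, and put $y=\kappa(e^u-1)\in[0,1]$. The two bounds on $u$ give

$$D\ge\frac{a(\mu-a)}{\mu},\qquad D\ge\frac{(1-a)(a-\mu)}{1-\mu}. \tag{6}$$

For $0<a<1$, the only reachable zero of $D$ is $(\mu,U)$. The partial derivatives are

$$D_a=1-\frac{2D}{1-a},\qquad D_u=-2(1-a)^2ye^u. \tag{7}$$

As $a\to0$, we have $D=a+O(a^2)$ and $D_u=O(a)$. It follows that $|D_u|/D$ is bounded on the reachable set outside any neighborhood of $(\mu,U)$.

***Variance of the time average:***

**Lemma 1.** *For $0\le r<1$ and $\delta=1-r$:*

*(i) $\Phi$ increases strictly from $1/T$, and $\max\{1-r^2,T\delta^2\}\le1/\Phi\le2\delta+T\delta^2$.*

*(ii) $2r/(1+r)\le\delta\Phi'/\Phi\le2$, and $\delta^2\Phi'\to1/2$ as $\delta\to0$.*

*(iii) $\ln\Phi$ is convex.*

*Proof.* The polynomial $(1-r^2)\Phi$ is nondecreasing, from $1/T$ to $1$. This gives the monotonicity, the bound $1/\Phi\ge1-r^2$, and the first inequality and the limit in (ii).

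Summing geometric series gives

$$T^2\Phi_T=(T-2)^2\Phi_{T-2}+\frac{2(1-r^{T-1})}{(1-r)^2}\qquad(T\ge2),$$

where the first term is absent for $T=2$. So $\Phi$ is a nonnegative combination of $1/(1-r^2)$ and the functions $(1-r^n)/(1-r)^2$. Each of them is nonincreasing after multiplication by $\delta^2$. This gives $\delta\Phi'/\Phi\le2$ and $\delta^2\Phi\le1/T$.

Sums of log-convex functions are log-convex, and $1/(1-r^2)$ is log-convex. For $(1-r^n)/(1-r)^2$, log-convexity is equivalent to

$$2\sum_{i,j=0}^{n-1}r^{i+j}\ge n(n-1)r^{n-2}+nr^{2n-2}.$$

This holds because $n(n-1)/2$ terms of the sum have exponent at most $n-2$, and the other $n(n+1)/2$ have exponent at most $2n-2$.

Finally, let $Y_1,\dots,Y_T$ have covariances $r^{|j-k|}/(1-r^2)$, so that their average has variance $\Phi$. The variable $(1-r^2)Y_1+\delta\sum_{k\ge2}(Y_k-rY_{k-1})$ has covariance $1$ with each $Y_j$, and variance $1-r^2+(T-1)\delta^2$. Cauchy–Schwarz gives the upper bound in (i). ∎

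***Output distribution at finite $T$:*** Autoregressive limits are standard for chains of this type [11]. We need a version that assumes differentiability at one point only.

**Lemma 2.** *Let $a\in\mathcal A$, and apply the drive $u(a)+\theta_N/\sqrt N$ with $\theta_N\to\theta$. Then $\sqrt N(\hat o-a)$ converges in total variation to $\mathcal N(\theta/u'(a),G^{-2})$.*

*Proof.* Write $F=F_{u(a)}$. There are $\rho<1$ and $\zeta>0$ such that $|F(x)-a|\le\rho|x-a|$ on $[0,a+\zeta]$. Near $a$, this follows from $F'(a)<1$. For $x\le a-\zeta$, it follows from

$$x+(1-a)\big(1-e^{u(a-\zeta)-u(a)}\big)\le F(x)\le a.$$

Let $\xi_{t+1}=X_{t+1}-\mathbb E[X_{t+1}|X_t]$ and $Y_t=\sqrt N(X_t-a)$. By Hoeffding's inequality, with probability tending to one, $|\xi_t|\le(1-\rho)\zeta/2$ for all $t\le N+T$. On this event, induction gives $X_t\le a+\zeta$ and

$$|Y_{t+1}|\le\rho|Y_t|+\sqrt N|\xi_{t+1}|+O(1).$$

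Since $\mathbb E\sqrt N|\xi_t|\le1/2$, the mean of $|Y_t|$ on this event is bounded uniformly for $N/2\le t\le N+T$. Differentiability at $a$ then gives

$$Y_{t+1}=rY_t+(1-a)\theta+\sqrt N\xi_{t+1}+o_{\mathbb P}(1).$$

As $f$ is continuous at $a$, the conditional characteristic function of $\sqrt N\xi_{t+1}$ converges in probability to that of $\mathcal N(0,D)$. Any fixed number of consecutive noise terms therefore converge to independent Gaussians.

Iterate the recursion from time $N-m$, let $N\to\infty$, and then let $m\to\infty$. The window average of $Y_t$ converges in law to $\mathcal N((1-a)\theta/\delta,D\Phi)$. After $s\eta$ is added, the densities converge pointwise, and Scheffé's lemma gives convergence in total variation. ∎

If $w>u(1)$, then $1-F_w(x)\le e^{u(1)-w}(1-x)$ on $[0,1]$. In that case all neurons are active throughout the window with probability tending to one, locally uniformly in $w$.

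***Closely spaced inputs:*** These two cases cover almost every drive. The remaining null set contains the jumps of the response, where many discriminable inputs might accumulate. The next lemma excludes this. We parametrize inputs by $\phi=\arcsin\sqrt p\in[0,\pi/2]$.

**Lemma 3.** *The output is stochastically increasing in the input. For every $R>0$ there is $\beta>0$ with the following property for large $N$. In any increasing sequence of inputs, at most $\pi\sqrt N/((1-2\varepsilon)R)$ consecutive pairs are discriminable and have spacing at most $\beta/\sqrt N$ in $\phi$.*

*Proof.* The laws $\mathrm{Bin}(n,\sin^2\alpha)$ and $\mathrm{Bin}(n,\sin^2\alpha')$ have Hellinger affinity $\cos^n(\alpha-\alpha')$. By Cauchy–Schwarz, their overlap is at least $\frac12\cos^{2n}(\alpha-\alpha')$ and their total variation distance is at most $\sqrt n|\alpha-\alpha'|$. Their likelihood ratio is monotone, so the maximal coupling is ordered.

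Run two networks with inputs $\phi<\phi'$. In each step, draw the numbers of recurrent and of external activations from these couplings. Assign them to neurons using two independent random orderings shared by both networks. Then $X_t\le X_t'$ for all $t$, which proves the first claim.

Suppose that $\phi'-\phi\le\beta/\sqrt N$, and put

$$q_t=\mathbb P(X_t\ne X'_t),\qquad d_t=\arcsin\sqrt{f(X_t')}-\arcsin\sqrt{f(X_t)}\ge0.$$

The external counts differ with probability at most $\beta$. The recurrent counts agree if $X_t=X_t'$. If $d_t\le R/\sqrt N$, they agree with probability at least $c_R=e^{-R^2}/4$ for large $N$. By Markov's inequality,

$$q_{t+1}\le(1-c_R)q_t+c_R\frac{\sqrt N}{R}\mathbb Ed_t+\beta,\qquad q_0=0.$$

If the pair is discriminable, it follows that

$$1-2\varepsilon\le q_N+T\beta\le\Big(T+\frac1{c_R}\Big)\beta+\frac{\sqrt N}R\sum_{t<N}c_R(1-c_R)^{N-1-t}\,\mathbb Ed_t.$$

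Choose $\beta$ so that the first term equals $(1-2\varepsilon)/2$. For each $t$, the nonnegative numbers $\mathbb Ed_t$ telescope over consecutive pairs, with sum at most $\pi/2$. Summing the inequality over the pairs in question proves the lemma. ∎

***Counting discriminable inputs (proof of Theorem 1):*** Put $\ell(\phi)=(G/u'(a))\,dw/d\phi$ if $w=u(a)$ with $a\in\mathcal A$, and $\ell(\phi)=0$ if $w>u(1)$. This defines $\ell$ almost everywhere, and $\int\ell\,d\phi=L[f]$.

For almost every $\phi$, the inputs $\phi+\theta_N/\sqrt N$ and $\phi+\theta'_N/\sqrt N$ satisfy

$$\mathcal E\to\mathbb P\big(\eta>\ell(\phi)|\theta-\theta'|/2\big) \tag{8}$$

whenever $\theta_N\to\theta$ and $\theta_N'\to\theta'$. The error of the best *threshold test*, which selects the larger input when $\hat o$ exceeds a threshold, has the same limit.

Partition $[0,\pi/2]$ into $n$ intervals. Let $g_N(\phi)$ be $\sqrt N$ times the length of the interval containing $\phi$. Then $n/\sqrt N=\int d\phi/g_N$.

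For the upper bound, suppose that all intervals but at most one have discriminable endpoints. We discard the exceptional interval. By (8), the remaining integrand has upper limit at most $\ell/(2z)$ almost everywhere. Apply the reverse Fatou lemma where $g_N>\beta$, and Lemma 3 to the other intervals. Letting $R\to\infty$ gives $\limsup n/\sqrt N\le L[f]/(2z)$.

For the lower bound, suppose that no interval has two interior points that a threshold test separates with error at most $\varepsilon$. By (8), $\liminf1/g_N\ge\ell/(2z)$ almost everywhere. Fatou's lemma gives $\liminf n/\sqrt N\ge L[f]/(2z)$.

By stochastic monotonicity, the error of the best threshold test cannot grow when two inputs move apart. The greedy procedures of Ref. [2] repeatedly move to the nearest discriminable input, so their partitions meet both conditions. The same procedure with threshold tests meets them too. After its last point is removed, it yields pairwise discriminable inputs, which proves the lower bound for $n_d$. ∎

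***Conditions for optimality:*** The function $G$ need not be concave in $\delta$. We therefore first allow mixtures, in the manner of Young [12], and then show that the optimum does not use them.

A *relaxed profile* is a measurable family of probability measures $m_a$ for $\delta\in[0,1]$, with averages $\langle\cdot\rangle$. We set $u'=\langle\delta\rangle/(1-a)$ with $u(0)=0$, require $u(1)\le U$, and maximize $J=\int\langle G\rangle\,da$.

Viewed as measures on $[0,1]^2$ with uniform first marginal, these families form a weakly compact set. Weak convergence implies locally uniform convergence of $u$ on $[0,1)$, so the constraint is closed. The function $G$ is bounded, and by (6) it is continuous for $a\notin\{0,\mu,1\}$. Hence $J$ is continuous and has a maximizer $m$. Clearly $u(1)>0$.

If $u(\mu)=U$, then $\delta=1$ on $[0,\mu]$ and $\delta=0$ afterwards. This is the *uncoupled* profile, which belongs to $f=0$. Assume from now on that $u(\mu)<U$. Put $B=G^3\Phi$, with $B=0$ at $\delta=0$. Then

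$$BD=G-s^2G^3\le1/s,\qquad G_u=\tfrac12|D_u|B,$$

so $G_u$ is bounded near the optimal curve.

Let $\tilde m$ be a relaxed profile with $\tilde u(1)=u(1)$. Differentiate $J$ along $(1-\tau)m+\tau\tilde m$ at $\tau=0$ and exchange the order of integration. This shows that $m$ maximizes the linear functional

$$\tilde m\mapsto\int_0^1\Big\langle G(a,u(a),\delta)+\frac{\Psi(a)\delta}{1-a}\Big\rangle_{\tilde m}da,\qquad\Psi(a)=\int_a^1\langle G_u\rangle_m\,dx,$$

among such profiles. Keep $u$ and $\Psi$ fixed. The supremum of this functional over all families with a prescribed budget $\tilde u(1)\in(0,\infty)$ is finite and concave in the budget. Let $\nu_1$ be a supergradient at $u(1)$, and put

$$\nu=\nu_1-\Psi,\qquad P=\frac{\nu}{1-a},\qquad\text{so that}\quad\nu'=\tfrac12|D_u|\langle B\rangle\ge0. \tag{9}$$

The price $\nu$ is Lipschitz. We may now vary $m$ freely on any interval $[0,a_1]$ with $a_1<1$. For almost every $a$, the measure $m_a$ is therefore carried by the minimizers in

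$$M(a)=\min_{0\le\delta\le1}\big[\,1/s-G+P\delta\,\big].$$

Every minimizer has $\delta>0$, since $G\ge(s^2+D/\delta)^{-1/2}$. If $P\le0$, the only minimizer is $\delta=1$. In general, every minimizer satisfies

$$P\le\tfrac12BD\,\Phi'/\Phi,\quad\text{with equality if }\delta<1. \tag{10}$$

The function $M$ is locally Lipschitz on $(0,1)$. For a fixed minimizer $\delta$, the bracket touches $M$ from above as a function of $a$. Hence, for almost every $a$ and every minimizer,

$$M'=\tfrac12BD'+P'\delta,\qquad D'=1-\frac{2D+|D_u|\langle\delta\rangle}{1-a}. \tag{11}$$

***Existence of an optimal transfer function:*** Suppose that there are two minimizers $\delta_1<\delta_2$ at such an $a$. Then $P>0$. Put $\psi=BD/(2P)$. By (10) and Lemma 1(ii), every minimizer has

$$\psi\ge\Phi/\Phi'\ge\delta/2,$$

and the first inequality is an equality at $\delta_1$. Lemma 1(iii) then gives

$$\chi:=\frac{\psi_2-\psi_1}{\delta_2-\delta_1}\ge0.$$

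Since $G_2-G_1=P(\delta_2-\delta_1)$ and $BD=G-s^2G^3$, we also have $\chi<1/2$.

Subtracting the two versions of (11) yields $\chi D'/D+P'/P=0$. However, (9) and (11) give

$$\chi\frac{D'}D+\frac{P'}P=\frac\chi D+\frac{1-2\chi}{1-a}+\frac{|D_u|\,\langle\psi-\chi\delta\rangle}{(1-a)D}>0.$$

This is a contradiction. Every relaxed maximizer is thus an ordinary profile, and (2) turns it into a transfer function that attains $L^*$.

Conversely, the profile of any maximizer $f$ maximizes $J$. If this profile is uncoupled, then $u_f=u$ almost everywhere on $[0,\mu]$, so $f=0$ on $[0,\mu)$. Otherwise $\delta>0$ almost everywhere. Then (2) holds on the dense set $\mathcal A$, and everywhere by monotonicity.

***Behavior near silence (proof of Theorem 2(a)):*** Statements about $\delta(a)$ are understood outside a null set.

Suppose that $\nu(0)>0$. Trying $\delta=\sqrt a$ shows that $M=O(\sqrt a)$. The minimizer therefore has $\delta\to0$ and $G\to1/s$. By (10) and Lemma 1(ii),

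$$\delta^2\sim\frac{a}{4s^3\nu(0)}.$$

Integration gives $u\sim ca^{3/2}$ with $c=\frac13(s^3\nu(0))^{-1/2}$, and (5) follows from (2).

Suppose instead that $\nu(0)\le0$. Then the positive part $P^+$ is $O(a)$. Comparison with $\delta=1$ gives

$$G|_{\delta=1}-G\le P^+.$$

Thus $1/s-G=O(a)$, so $\Phi$ and $B$ are bounded near zero. Now (9) improves the estimate to $P^+=O(a^2)$. The same comparison gives $D\,[\Phi(r)-\Phi(0)]=O(a^2)$. Hence $r\to0$, and $f'=re^u\to0$. ∎

***Positivity of the price (proof of Theorem 2(b)):*** Let $5\mu\le\min\{1,s^2\}$, and write $v=u'$. The uncoupled profile has $L\le\mu/s$. The profile with $v=1/5$ on $[0,5\mu]$ and $v=0$ afterwards has $D\Phi\le5a\le5s^2$ on that interval. It gives $L\ge5\mu/(\sqrt6s)$, so the uncoupled profile is not optimal.

It remains to exclude $\nu(0)\le0$. In that case, let $a_0$ be the last point with $\nu\le0$. We have $\delta=1$ on $[0,a_0]$, so $a_0<\mu$ and $\nu(a_0)=0$. We show that the network exhausts its budget too early.

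On $(a_0,1)$, Eqs. (9) and (11) reduce to

$$M'=\frac B2-\frac{BD-P\delta}{1-a}.$$

By (10) and Lemma 1(ii),

$$\nu v=P\delta\ge\frac{r}{1+r}BD\ge\frac r2BD. \tag{12}$$

Convexity of $V\mapsto(s^2+V)^{-1/2}$ gives $M\ge1/s-G\ge BD/2$. Since $r+\delta=1$, these bounds imply

$$M'+vM\ge\frac B2\Big(1-\frac D{1-a}\Big)=\frac B2(1-a)\Big(1+\frac{y^2}\kappa\Big).$$

We compare this with $\nu'=(1-a)^2ye^uB$ and use $1-a\le e^{-u}$. The result is

$$\nu'\le Ce^{-u}(e^uM)',\qquad C=\frac{2\kappa y}{\kappa+y^2}.$$

The factor $Ce^{-u}=2\kappa^2y/[(\kappa+y)(\kappa+y^2)]$ increases with $y\in[0,1]$, because its logarithmic derivative is at least $1-3/\kappa>0$. Integration from $a_0$ therefore gives

$$\nu\le CM=C\,(1/s-G+\nu v). \tag{13}$$

Put $V=D\Phi$ and $x=\sqrt{1+V/s^2}$. Since $(x-1)^2(3x+1)\ge0$,

$$\frac{1/s-G}{BD/2}=\frac{2x^2}{x+1}\le1+\frac{3V}{4s^2}.$$

Lemma 1(i) gives $V\le a/((1+r)v)$. Multiply (13) by $r/\nu$, and insert these two bounds and (12):

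$$r\le C\Big(\frac{1+3r}2v+\frac{3a}{8s^2}\Big)\le2Cv+\frac{3Ca}{8s^2}.$$

This also holds on $[0,a_0]$, where $r=0$. Adding $\delta=(1-a)v\le e^{-u}v$, we obtain

$$1\le e^{-u}v+2Cv+\frac{3Ca}{8s^2}.$$

Integrate over $[0,5\mu]$. The first term contributes at most $1-e^{-U}=\mu$. The second contributes at most $\int_0^14y\,dy/(\kappa+y)<2/\kappa$. Since $C\le2(1-\mu)$ and $5\mu\le s^2$, the third contributes at most $\frac{15}8\mu(1-\mu)$. Dividing by $\mu$ gives

$$5<1+\frac2{1-\mu}+\frac{15}8(1-\mu).$$

The right side is convex in $\mu$. It equals $39/8$ at $\mu=0$ and $5$ at $\mu=1/5$, which is a contradiction. Hence $\nu(0)>0$. ∎

## Supplementary Information

### Nearly noiseless readout (proof of Theorem 2(c))

Fix $\mu$. Suppose that there are critical maximizers along a sequence with $T\to\infty$ and $s^2T\to0$. Their prices satisfy $\nu(0)>0$.

By Lemma 1(i), $G/\sqrt T\to\delta/\sqrt D$ uniformly where $D$ is bounded below. Moreover $G/\sqrt T\le D^{-1/2}$, which by (6) has an integrable bound depending only on $a$. Uniformly over relaxed profiles, we thus have

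$$\frac J{\sqrt T}\to\int_0^1\frac{\langle\delta\rangle}{\sqrt D}\,da=\int_0^{u(1)}\Big[\frac{a(w)}{1-a(w)}-\kappa(e^w-1)^2\Big]^{-1/2}dw,$$

where $a(w)$ is the generalized inverse of $u$. Since $a(w)\ge1-e^{-w}$, this continuous functional is maximized only by the uncoupled profile. By compactness, our maximizers converge to that profile.

Along a subsequence, $\delta\to1$ and $D\to D_0=a(1-a/\mu)$ almost everywhere on $(0,\mu)$. There $BD/\sqrt T\to D_0^{-1/2}$. Equations (9) and (10) and Lemma 1(ii) give

$$\frac{\nu'}{\sqrt T}\to\frac{\kappa a}{D_0^{3/2}}=\Big(\frac{2\kappa a}{\sqrt{D_0}}\Big)',\qquad\limsup\frac{\nu(a)}{\sqrt T}\le\frac{1-a}{\sqrt{D_0}}.$$

By Fatou's lemma, for almost every $a\in(0,\mu)$,

$$\limsup\frac{\nu(0)}{\sqrt T}\le\frac{1-a-2\kappa a}{\sqrt{D_0}}.$$

The right side is negative for $a$ near $\mu$, which is a contradiction. ∎

### Long observation times (proof of Theorem 3(a))

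A rectified linear network with $\lambda\ge1$ has $\delta=0$ and $L=0$. For $b=1-\lambda>0$, its profile is

$$\delta=\frac b{1-\lambda a}\quad\text{for }a<a_m=\frac{\mu}{b+\lambda\mu},$$

and zero afterwards. Here $1-a_m=\Theta(b)$.

For any profile, $1-sL=\int(1-sG)\,da$. The integrand is of order $\min\{1,D\Phi\}$, and it equals $1$ where $\delta=0$. By (6) and $\Phi\ge1/T$, every profile has $1-sL=\Omega(1/T)$. The profile $\delta=\frac\mu2\sqrt{1-a}$ obeys (1) and has $D\Phi\le4/(\mu^2T)$. This proves the claim for $L^*$.

For linear networks, $\delta\ge b$ on $[0,a_m)$. Hence $1-sL=O(b+1/(Tb^2))$, which is $O(T^{-1/3})$ at $b=T^{-1/3}$.

No choice of $b$ does better. If $b\ge T^{-1/3}$, then $1-sL\ge1-a_m=\Omega(T^{-1/3})$. If $b\le T^{-1/3}$, consider a fixed compact subinterval of $(\mu,1)$. There $D$ is bounded below and $1/\Phi=O(b+Tb^2)=O(T^{1/3})$, which gives the same bound. ∎

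### Sparse input (proof of Theorem 3(b))

As $\mu\to0$, we have $U\sim\mu$. For any cutoff $a_1$ with $a_1/\mu\to\infty$, Eq. (6) and Lemma 1(i) give

$$L\le\frac{a_1}s+(1+o(1))\Big(\int_{a_1}^1\sqrt{2v/a}\,da+U\sqrt{T/a_1}\Big),$$

uniformly over profiles. Take $a_1=\sqrt\mu$. Cauchy–Schwarz and $\int v\le U$ bound the integral by $\sqrt{U\ln(1/\mu)}$, and the other terms are of lower order.

For linear networks, take $a_1=\mu^{3/4}$, so that the other terms are $o(\sqrt\mu)$. Their $v$ is increasing on $[0,a_m)$. Chebyshev's integral inequality and Cauchy–Schwarz give

$$\int_0^{a_m}\sqrt{2v/a}\,da\le\frac2{\sqrt{a_m}}\int_0^{a_m}\sqrt{2v}\,da\le\sqrt{8U}.$$

For the lower bounds we use $D\Phi\le a/((2-\delta)v)$. Put $\Lambda=\frac12\ln(1/\mu)$, and take $v=U/(\Lambda a)$ on $[\sqrt\mu,1]$ and $v=0$ elsewhere. Uniformly on this interval, $\delta\to0$ and $a/v\to\infty$. Hence

$$L\ge(1-o(1))\sqrt{2U\Lambda}\sim\sqrt{\mu\ln(1/\mu)}.$$

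For the linear network with $b=\mu^{3/4}$, we have $a_m\sim\mu^{1/4}$. On $[0,a_m)$, we have $v\ge b$ and $\delta\to0$. Thus

$$L\ge(1-o(1))\int_0^{a_m}\Big(s^2+\frac a{2b}\Big)^{-1/2}da\sim\sqrt{8\mu}.\qquad∎$$

### Dynamic range (proof of Theorem 3(c))

A critical maximizer satisfies $0\le a-f(a)\le C_0a^{3/2}$ on $[0,1]$ for some $C_0$. Fix a large $R$, and put

$$p=R^3N^{-3/4},\qquad\tau=\lceil N^{1/4}/R^2\rceil,\qquad x=\mu p\tau\sim\mu R/\sqrt N.$$

Write $X_t=\mu pt-A_t+W_t$. Here $W_t=\sum_{j\le t}\xi_j$ is a martingale, and

$$A_t=\sum_{j<t}\big[\mu pf(X_j)+X_j-f(X_j)\big]\ge0.$$

For $t\le\tau$, we have $\mathbb EX_t\le x$ and $\mathbb EW_t^2\le\tau x/N=o(x^2)$. Since $0\le X_t\le x+W_t$, it follows that $\mathbb EX_t^{3/2}\le2x^{3/2}$ for large $N$. Therefore

$$\mathbb EA_\tau\le x^2+2C_0\tau x^{3/2},\qquad\mathbb P(X_\tau<x/2)=O(R^{-3/2})+o(1).$$

The ordered coupling of Lemma 3 shows that a network started from silence is stochastically increasing in time. The same probability bound thus holds at each step of the window. At $h=0$ the output is $\sigma\eta$, so for large $R$ the threshold $x/4$ discriminates this input from zero. Hence $h^{\rm left}=O(N^{-3/4})$.

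Two fixed drives in $u(\mathcal A)$ give outputs that concentrate at different values. By monotonicity, the smaller drive is discriminable from $h=\infty$, so $h^{\rm right}$ is bounded away from zero. This proves the first claim.

For a linear network, $\mathbb EX_t\le h/(1-\lambda)$. The total variation distance from the output at $h=0$ is then at most $h/((1-\lambda)\sigma)$, so $h^{\rm left}=\Omega(N^{-1/2})$. For $h\ge3\ln N$, every external activation of the whole run occurs with probability tending to one. Hence $h^{\rm right}\le3\ln N$, which proves the second claim. ∎

### Leaky readout

Replace the window average by $\sum_{j=0}^N(1-\gamma)\gamma^jX_{N-j}$, with fixed $0<\gamma<1$. The corresponding variance factor is

$$\Phi(r)=\frac{1-\gamma}{1+\gamma}\cdot\frac{1+\gamma r}{(1-\gamma r)(1-r^2)}.$$

Differentiation shows that $(1-r^2)\Phi$ increases smoothly to $1$, that $(1-r)^2\Phi$ decreases, and that $\ln\Phi$ is convex. The proofs of Theorem 2(a,b) use only these properties.

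For Theorem 1, split the readout into its last $m$ steps and a tail. In Lemma 2, the mean absolute contribution of the tail to $\sqrt N(\hat o-a)$ is $O(\gamma^m)+o(1)$ on the event used there. It vanishes as $m\to\infty$.

In Lemma 3, treat the last $m$ steps as the window. The tail adds at most its mean difference divided by $\sigma$ to the total variation distance. These additions sum to at most $\gamma^m\sqrt N/s$ over all consecutive pairs. Choosing $\gamma^m\le s/R$ preserves the bound $O(\sqrt N/R)$, and the counting argument is unchanged. ∎
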